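# Datalog Rules of Optimal Size for GNN-Based Models over Knowledge Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonic graph neural networks (MGNNs) transform knowledge graphs in a way that Datalog rules can describe exactly. For dimension $k$ and $L$ layers, the original equivalence theorem requires nonnegative weights and admits rules with more than $(3k)^L L!$ variables. We remove the restriction on the weights and determine how large the rules need to be. Consider any GNN with max aggregation and arbitrary update functions that never loses a prediction when facts are added to its input. We show that it is equivalent to a program whose rules have at most $2\lambda_k^L$ variables, where $\lambda_k=\frac12\big(k+1+\sqrt{k^2+10k+1}\big)<k+3$. We also construct ReLU MGNNs that need rules with $(2-o(1))\lambda_k^L$ variables, and we show that the worst-case number of rules is $k^{(1+o(1))\lambda_k^L}$. Both error terms tend to zero as $k$ grows, uniformly in $L$.

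## 1 Introduction

Tasks on knowledge graphs, such as completion and recommendation, are often solved by training a graph neural network (GNN) to map known facts to predicted facts. A user who is shown a prediction may ask for a reason. A Datalog rule such as $\mathit{Invite}(x)\leftarrow \mathit{Friend}(x,y)\wedge\mathit{Member}(y)$ supplies one, provided that the network obeys the rule on every input.

Tena Cucala et al. (2022) proved that such rules account for all predictions of *monotonic GNNs* (MGNNs), which combine max aggregation with nonnegative weights and monotone activations. By their Theorem 10, an MGNN of dimension $k$ with $L$ layers is equivalent to a program of *$(3k,L)$-tree-like* rules. The body of such a rule consists of one or two trees in which a variable at depth $i$ has at most $3k(L-i)$ children, so it can have more than $(3k)^L L!$ variables. The equivalence theorems of Tena Cucala et al. (2023) and Morris et al. (2025) use rules of the same factorial shape and also assume nonnegative weights. Wałęga & Cuenca Grau (2026a;b) replace the conditions on the weights by semantic ones, but their characterisations do not bound the rules in terms of the dimension.

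We strengthen Theorem 10 in three ways.

- **A necessary and sufficient hypothesis.** The update functions of the network can be arbitrary. We assume only that adding input facts never removes an output fact, which every Datalog program satisfies.
- **Smaller rules.** A subclass of the tree-like rules, which we call *tapered*, suffices. Its rules have fewer than $2(k+3)^L$ variables.
- **Matching lower bounds.** For each $k\ge32$, our bound has exactly the right growth rate in $L$. As $k$ grows, its leading constant is also optimal, and so is the exponent in our bound on the number of rules.

The lower bounds already hold for MGNNs with ReLU and zero biases. Thus, among networks that Datalog can describe at all, negative weights and complex update functions increase the worst-case rule size by a factor of only $1+o(1)$. All proofs appear in Appendix A.

## 2 A Max-GNN-Based Transformation of Knowledge Graphs

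We use the encoding and decoding of Tena Cucala et al. (2022). Fix unary predicates $A_1,\dots,A_\epsilon$, binary predicates $R_{\epsilon+1},\dots,R_\delta$, and colours $\mathsf{Col}=\{c_1,c_2,c_3,c_4\}$. A *dataset* $D$ is a finite set of facts over these predicates, and $\mathsf{cn}(D)$ is its set of constants. Constants $a$ and $b$, possibly equal, are *adjacent* if $D$ contains a fact $R(a,b)$ or $R(b,a)$.

**Definition 1.** The *encoding* $G_D$ has a vertex $v_a$ for each $a\in\mathsf{cn}(D)$ and a vertex $v_{a,b}$ for each ordered pair of adjacent constants. For each such pair, undirected edges of colours $c_1$, $c_2$, and $c_3$ join $v_{a,b}$ to $v_a$, $v_b$, and $v_{b,a}$, respectively, and an edge of colour $c_4$ joins $v_a$ to $v_b$. Each vertex $v$ has a vector $\mathbf v^0\in\{0,1\}^\delta$. We set $(\mathbf v_a^0)_i=1$ if $A_i(a)\in D$ and $(\mathbf v_{a,b}^0)_i=1$ if $R_i(a,b)\in D$; all other entries are zero.

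We write $N_c(v)$ for the set of $c$-neighbours of $v$. Maxima of vectors are taken in each position, and the maximum of no vectors is $\mathbf 0$.

**Definition 2.** A *max GNN* $\mathcal N$ with $L\geq1$ layers consists of arbitrary functions $F^1,\dots,F^L$ on real vectors and an arbitrary function $\mathsf{cls}$ with values in $\{0,1\}^\delta$. It computes

$$\mathbf v^\ell=F^\ell\Big(\mathbf v^{\ell-1},\big(\max\{\mathbf w^{\ell-1}\mid w\in N_c(v)\}\big)_{c\in\mathsf{Col}}\Big).\tag{1}$$

Its *dimension* $k$ is the largest length of $\mathbf v^0,\dots,\mathbf v^{L-1}$, so $\delta\le k$. The dataset $T_{\mathcal N}(D)$ consists of the facts $A_i(a)$ with $\mathsf{cls}(\mathbf v_a^L)_i=1$ and the facts $R_i(a,b)$ with $\mathsf{cls}(\mathbf v_{a,b}^L)_i=1$.

An *MGNN* is a max GNN in which (1) has the form

$$\mathbf v^\ell=\sigma\Big(\mathbf A^\ell\mathbf v^{\ell-1}+\sum_{c\in\mathsf{Col}}\mathbf B_c^\ell\max\{\mathbf w^{\ell-1}\mid w\in N_c(v)\}+\mathbf b^\ell\Big).\tag{2}$$

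Here all matrices are nonnegative, $\sigma$ has nonnegative values, and both $\sigma$ and $\mathsf{cls}$ apply a nondecreasing scalar function to each position.

## 3 Extracting an Equivalent Set of Tapered Rules

A *rule* $r$ has the form $H\leftarrow B_1\wedge\dots\wedge B_n$, where each variable of the head atom $H$ occurs in a body atom $B_i$. We treat conjunctions as sets. The dataset $T_r(D)$ consists of the facts $H\nu$ such that substitution $\nu$ maps the body into $D$. A *program* $\mathcal P$ is a finite set of rules, and $T_{\mathcal P}(D)=\bigcup_{r\in\mathcal P}T_r(D)$. Operator $T_{\mathcal N}$ *captures* $r$ if $T_r(D)\subseteq T_{\mathcal N}(D)$ for all $D$, and $\mathcal N$ is *equivalent* to $\mathcal P$ if $T_{\mathcal N}=T_{\mathcal P}$.

**Definition 3.** An operator $T$ is *monotonic* if $D\subseteq D'$ implies $T(D)\subseteq T(D')$. A *homomorphism* from $D$ to $D'$ is a map $g$ on constants with $g(D)\subseteq D'$. Operator $T$ is *monotonic under homomorphisms* if each such $g$ satisfies $g(T(D))\subseteq T(D')$.

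For a constant-free rule $r$, let $D_r$ and $H_r$ be its body and head with the variables replaced by distinct constants. The test in the next statement is that of Tena Cucala et al. (2022, Proposition 7).

**Proposition 4.** *Let $\mathcal N$ be a max GNN such that $T_{\mathcal N}$ is monotonic. Then $T_{\mathcal N}$ is monotonic under homomorphisms, and it captures a constant-free rule $r$ if and only if $H_r\in T_{\mathcal N}(D_r)$.*

Tree-like rules give the same budget to all variables at the same depth. In a tapered rule, a neighbour that is consulted in an early layer receives only a small subtree.

**Definition 5.** For distinct variables $x$ and $y$, let $B_{x,y}$ stand for any nonempty conjunction of atoms $S(x,y)$ and $S(y,x)$. A conjunction is *$(k,0)$-tapered for $x$* if it consists of zero or more unary atoms over $x$. For $\ell\geq1$, it is *$(k,\ell)$-tapered for $x$* if it extends a $(k,\ell-1)$-tapered conjunction for $x$ by the following branches, in each of which all variables except $x$ are fresh.

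- If $\ell=1$: for each binary $R$, at most one branch $R(x,y)$ and at most one branch $R(y,x)$; and for each unary $A$, at most one branch of the form $S(x,y)\wedge A(y)$ or $S(y,x)\wedge A(y)$.
- If $\ell\ge2$: at most $k$ branches $B_{x,y}\wedge C_y$ where $C_y$ is $(k,\ell-1)$-tapered for $y$, and at most $2k$ such branches where $C_y$ is $(k,\ell-2)$-tapered for $y$. Variable $x$ does not occur in $C_y$.

A *$(k,L)$-tapered rule* is either $A(x)\leftarrow C_x$, where $C_x$ is nonempty and $(k,L)$-tapered for $x$, or $R(x,y)\leftarrow C_x\wedge B_{x,y}\wedge C_y$, where $C_x$ and $C_y$ are $(k,L-1)$-tapered for $x$ and $y$ over disjoint sets of variables.

For $\mathcal N$ of dimension $k$ with $L$ layers, $\mathcal P_{\mathcal N}$ consists of the $(k,L)$-tapered rules captured by $T_{\mathcal N}$, up to variable renaming.

We can now state our main result.

**Theorem 6.** *For each max GNN $\mathcal N$, the following are equivalent:*

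1. *$T_{\mathcal N}$ is monotonic;*
2. *$\mathcal N$ is equivalent to some program;*
3. *$\mathcal N$ is equivalent to $\mathcal P_{\mathcal N}$.*

Every $(k,L)$-tapered rule is $(3k,L)$-tree-like, and every MGNN has a monotonic operator. Hence, Theorem 6 implies Theorem 10 of Tena Cucala et al. (2022). Program $\mathcal P_{\mathcal N}$ can be extracted by applying Proposition 4 to each tapered rule.

For an MGNN, one can keep a maximising neighbour for each layer, colour, and position, and discard the rest, because deleting facts only lowers features. With arbitrary update functions, however, cutting back a neighbour chosen for an early layer can *raise* its features in later layers and so change the later maxima. We overcome this by first *saturating* the input: we unravel it into a tree and place next to each branch all weakened versions of that branch. The prediction survives, and each weakened branch has now already contributed to every maximum. We can therefore choose small witnesses layer by layer, and finally undo the saturation by a homomorphism.

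Let $\lambda_k$ be the positive root of $\lambda^2=(k+1)\lambda+2k$. It satisfies $k+\frac32\le\lambda_k<k+3$. All logarithms are to base two.

**Proposition 7.** *For $\delta\le k$, each $(k,L)$-tapered rule has at most $2\lambda_k^L$ variables and $11\lambda_k^L$ body atoms. Up to renaming, there are at most $2^{(\log k+11)\lambda_k^L}$ such rules.*

In particular, if $T_{\mathcal N}$ is monotonic, then every inclusion-minimal dataset from which $\mathcal N$ derives a given fact has at most $11\lambda_k^L$ facts.

The argument also applies to the *canonical encoding* used by Tena Cucala et al. (2023) and Morris et al. (2025). This has only the vertices $v_a$, and one colour for each binary predicate $R$, with $N_R(v_a)=\{v_b\mid R(a,b)\in D\}$. In that setting, a head variable may be absent from the body, in which case it ranges over $\mathsf{cn}(D)$.

**Theorem 8.** *Consider a network of form (1) over the canonical encoding with $p\ge1$ binary predicates, where $\mathbf v^\ell$ has length $k_\ell$. Let it derive facts $A(a)$ by any test on $\mathbf v_a^L$, and facts $R(a,b)$ by any test on $(\mathbf v_a^L,\mathbf v_b^L)$. If its operator is monotonic, then it is equivalent to a program of rules $A(x)\leftarrow C_x$ and $R(x,y)\leftarrow C_x\wedge C_y$, where $C_x$ and $C_y$ are disjoint directed trees rooted at $x$ and $y$, each with at most $\prod_{\ell=0}^{L-1}(1+pk_\ell)$ variables.*

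This covers arbitrary scoring functions. By comparison, Theorem 11 of Morris et al. (2025) needs nonnegative weights and a monotone scoring function, and its trees can have more than $(p\max_\ell k_\ell)^L L!$ variables.

## 4 Optimality

We next show that no other choice of rules, tree-shaped or not, does asymptotically better than Proposition 7.

**Theorem 9.** *Let $k\ge32$, $L\ge1$, and $q=\lceil\log k\rceil$. There are MGNNs $\mathcal M_1$ and $\mathcal M_2$, each with $k$ predicates, dimension $k$, $L$ layers, rational weights, zero biases, and ReLU activation, such that:*

1. *each program equivalent to $\mathcal M_1$ has a rule with at least $\big(2-\frac{8q+19}{k+6}\big)\lambda_k^L$ variables;*
2. *each program equivalent to $\mathcal M_2$ has at least $2^{(\log k-\log\log k-O(1))\lambda_k^L}$ rules, where the implied constant is absolute.*

The coefficient in the first bound is positive for all $k\geq 32$. Thus, for each such $k$, the worst-case rule size grows in $L$ with base exactly $\lambda_k$.

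The proof builds a tree in which every non-root node is the unique maximiser of some aggregation that influences the output. To attain the base $\lambda_k$, all $k$ hidden positions must be used in this way, so none is free to record when a node should be selected. Our networks instead add a common scalar to all positions of a node, and this scalar stands out in exactly the layer where the node is needed.

## 5 Related Work

*Rule extraction from monotonic GNNs* was introduced by Tena Cucala et al. (2022). We take from them the encoding, the test for captured rules, and the idea of building a rule from maximising neighbours. Later work covers max-sum aggregation (Tena Cucala et al., 2023; journal version), scoring functions (Morris et al., 2025), and programs with negation (Tena Cucala & Cuenca Grau, 2024), and it includes procedures for explaining individual predictions. For nonnegative weights, counting maximising neighbours separately for each layer is enough to remove the factorial. Our main additions are that the resulting bound holds for arbitrary update functions and that it is asymptotically exact.

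*Preservation theorems* relate semantic monotonicity to positive or existential syntax (Rosen, 1997; Rossman, 2008; Abramsky & Reggio, 2024). Wałęga & Cuenca Grau (2026a;b) show that GNN node classifiers preserved under homomorphisms are definable in existential-positive modal logic of depth at most $L$. They also show that, for modal formulas, preservation under injective homomorphisms suffices. The qualitative equivalence of conditions 1 and 2 in Theorem 6 is therefore essentially known for node classifiers. These results control depth, whereas condition 3 controls size. Passing to a homomorphically equivalent saturated structure is an idea from the proofs of Rossman and of Abramsky & Reggio; we combine it with a choice of one witness per aggregated value. Kuusisto & Lutz (2026) survey the connections between GNNs and modal logic.

## 6 Conclusion and Future Work

Every max GNN that is equivalent to a Datalog program is equivalent to a program of tapered rules. In the worst case, the number of variables per rule and the logarithm of the number of rules are both optimal up to a factor that tends to one with the dimension. Our lower bounds concern one round of rule application without auxiliary predicates, and they leave the exact growth rate open for $k<32$. It would also be interesting to obtain comparable bounds for sum aggregation, where saturation changes the counts that the network observes.

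## A Proofs

### A.1 Proof of Proposition 4

We first describe the computation of a max GNN in terms of constants alone. Let $U(a)=\{A\mid A(a)\in D\}$. A *link* is a pair of sets of binary predicates, not both empty. Links are ordered by componentwise inclusion, and $\bar e$ is link $e$ with its components swapped. Adjacent constants have the link
$$\mathsf{lk}(a,b)=\big(\{R\mid R(a,b)\in D\},\{R\mid R(b,a)\in D\}\big).$$

**Definition A1.** A *probe* $\pi$ has a *layer* $\ell\in\{1,\dots,L\}$, a *rank* $r_\pi\in\{0,\dots,\ell-1\}$, and a function $\varphi_\pi$ with values in $\mathbb R\cup\{-\infty\}$. A finite set of probes assigns *histories* to constants. We set $h^0(a)=U(a)$, and $h^\ell(a)$ extends $h^{\ell-1}(a)$, for each probe $\pi$ of layer $\ell$, by the value

$$\max\big\{\varphi_\pi\big(\mathsf{lk}(a,b),h^{\ell-1}(a),h^{r_\pi}(b)\big)\ \big|\ b\text{ adjacent to }a\big\},\tag{3}$$

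where an empty maximum is $-\infty$.

The definition immediately gives the following property.

> **(H)** $h^\ell(a)$ is determined by $h^{\ell-1}(a)$ and the set of pairs $(\mathsf{lk}(a,b),h^{\ell-1}(b))$ with $b$ adjacent to $a$.

**Lemma A2.** *Each max GNN of dimension $k$ has a set of probes with the following properties.*

1. *The probes of layer 1 test $R(a,b)$ and $R(b,a)$ for each binary $R$, and $A(b)$ for each unary $A$. Each returns $1$ on success and $-\infty$ otherwise.*
2. *Each layer $\ell\ge2$ consists of at most $k$ probes of rank $\ell-1$ and at most $2k$ probes of rank $\ell-2$.*
3. *Vector $\mathbf v_a^\ell$ is a function of $h^\ell(a)$. For $\ell\ge1$, vector $\mathbf v_{a,b}^\ell$ is a function of $\mathsf{lk}(a,b)$, $h^{\ell-1}(a)$, and $h^{\ell-1}(b)$. These functions do not depend on the dataset.*

*Proof.* We use induction on $\ell$. Vectors $\mathbf v_a^0$ and $\mathbf v_{a,b}^0$ are determined by $U(a)$ and $\mathsf{lk}(a,b)$, respectively. For $\ell\geq1$, vector $\mathbf v_{a,b}^\ell$ is computed from $\mathbf v_{a,b}^{\ell-1}$, $\mathbf v_{b,a}^{\ell-1}$, $\mathbf v_a^{\ell-1}$, and $\mathbf v_b^{\ell-1}$, so it has the required form.

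Vector $\mathbf v_a^\ell$ is computed from $\mathbf v_a^{\ell-1}$ and the maxima of $\mathbf v_b^{\ell-1}$, $\mathbf v_{a,b}^{\ell-1}$, and $\mathbf v_{b,a}^{\ell-1}$ over all $b$ adjacent to $a$. For $\ell=1$, the probes in item 1 determine these maxima. For $\ell\ge2$, introduce one probe for each position of each of the three vectors. By induction, the probes for $\mathbf v_b^{\ell-1}$ can be given rank $\ell-1$, and the others rank $\ell-2$. Replacing $-\infty$ by $0$ recovers the maxima in (1). □

*Proof of Proposition 4.* Let $g$ be a homomorphism from $D$ to $D'$. Since $T_{\mathcal N}$ commutes with renaming constants, we may assume that $D$ and $D'$ share no constants, and we let $g$ be the identity on $\mathsf{cn}(D')$. Let $E$ consist of all facts $\alpha$ over $\mathsf{cn}(D)\cup\mathsf{cn}(D')$ with $g(\alpha)\in D'$. Then $D\cup D'\subseteq E$.

The map $g$ sends the constants adjacent to $a$ in $E$ onto those adjacent to $g(a)$ in $D'$, and it preserves $U$ and $\mathsf{lk}$ exactly. By (H) and induction, $a$ has the same histories in $E$ as $g(a)$ has in $D'$. Monotonicity and Lemma A2 now give
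$$g(T_{\mathcal N}(D))\subseteq g(T_{\mathcal N}(E))\subseteq T_{\mathcal N}(D').$$

If $r$ is captured, then $H_r\in T_r(D_r)\subseteq T_{\mathcal N}(D_r)$. Conversely, each match of the body of $r$ in a dataset $D$ is a homomorphism from $D_r$ to $D$. If $H_r\in T_{\mathcal N}(D_r)$, it therefore maps $H_r$ into $T_{\mathcal N}(D)$. □

### A.2 Proof of Theorem 6

We define saturation in Definition A3 and show in Lemma A4 that the history of a saturated tree has a tapered witness. The theorem then follows by unravelling. Throughout, we use the probes of Lemma A2.

**Definition A3.** A *tree* is, inductively, a pair $t=(U,K)$, where $U$ is a set of unary predicates and $K$ is a finite set of *branches* $(e,s)$ with $e$ a link and $s$ a tree. The dataset $D[t]$ has a root $\rho$ with $U(\rho)=U$ and, for each $(e,s)\in K$, a disjoint copy of $D[s]$ whose root $b$ satisfies $\mathsf{lk}(\rho,b)=e$. By recursion on the height of $t$, we define:

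- ${\downarrow}t$ as the set of all branches $(e,s)$ such that $e\subseteq e'$ and $s\sqsubseteq s'$ for some $(e',s')\in K$;
- $(U',K')\sqsubseteq t$ to mean $U'\subseteq U$ and $K'\subseteq{\downarrow}t$;
- the *saturation* of $t$ as $t^*=\big(U,\{(e,s^*)\mid(e,s)\in{\downarrow}t\}\big)$.

If $s\sqsubseteq t$, then $s$ is no higher than $t$. There are finitely many trees of each height, so ${\downarrow}t$ is finite and $t^*$ is well defined. Induction on height shows that $\sqsubseteq$ is reflexive and transitive, and that $t\sqsubseteq t^*\sqsubseteq t$. Moreover, $s\sqsubseteq t$ implies ${\downarrow}s\subseteq{\downarrow}t$ and yields a root-preserving homomorphism from $D[s]$ to $D[t]$. We call $t$ *$(k,\ell)$-tapered* if $D[t]$, with constants read as variables, is $(k,\ell)$-tapered for its root.

A subtree also receives information from its parent, which we model by a *context* $\gamma$. This is either $\bot$ or a pair $(e,\chi)$ of a link and a history of layer $L$; we write $\chi^\ell$ for the part of $\chi$ up to layer $\ell$. Let $h^\ell(t\mid\bot)$ be the history of the root $\rho$ of $D[t]$. Define $h^\ell(t\mid e,\chi)$ in the same way after adding a constant $a$ with $\mathsf{lk}(a,\rho)=e$, whose histories are fixed to $\chi^0,\dots,\chi^L$ instead of being computed. The following properties hold by induction on $\ell$, carried out for all constants of $D[t]$ at once.

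> **(C1)** $h^\ell(t\mid e,\chi)$ depends on $\chi$ only through $\chi^{\ell-1}$, and not at all if $\ell=0$.
>
> **(C2)** Suppose that a copy of $D[t]$ is attached to the rest of a dataset only by a link $e$ from a constant $a$ to its root. Then this root has history $h^\ell(t\mid e,h^L(a))$. This remains true if a constant outside the copy has a fixed history.

**Lemma A4.** *For each tree $t$, context $\gamma$, and $\ell\in\{0,\dots,L\}$, there is a $(k,\ell)$-tapered tree $w\sqsubseteq t$ such that*
$$h^\ell(u^*\mid\gamma)=h^\ell(t^*\mid\gamma)\quad\text{for every tree }u\text{ with }w\sqsubseteq u\sqsubseteq t.$$

*Proof.* We use strong induction on $\ell$, for all $t=(U,K)$ and $\gamma$ simultaneously. For $\ell=0$, take $w=(U,\emptyset)$.

Let $\ell\ge1$, let $w_0$ be the tree obtained for $t$, $\gamma$, and $\ell-1$, and let $\chi=h^L(t^*\mid\gamma)$. For a probe $\pi$ of layer $\ell$ and a branch $(e,s)\in{\downarrow}t$, put
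$$\psi_\pi(e,s)=\varphi_\pi\big(e,\chi^{\ell-1},h^{r_\pi}(s^*\mid e,\chi)\big).$$
Call $\pi$ *active* if $\psi_\pi$ takes a finite value on ${\downarrow}t$. For each active $\pi$, take a branch $(e,s)\in{\downarrow}t$ maximising $\psi_\pi$, and shrink it to a branch $(e_\pi,w_\pi)$ as follows.

- If $\ell=1$ and $\pi$ tests a binary atom, let $e_\pi$ consist of that atom alone, and let $w_\pi=(\emptyset,\emptyset)$.
- If $\ell=1$ and $\pi$ tests $A(b)$, let $e_\pi$ consist of any one atom of $e$, and let $w_\pi=(\{A\},\emptyset)$.
- If $\ell\ge2$, let $e_\pi=e$, and let $w_\pi$ be the tree obtained inductively for $s$, context $(e,\chi)$, and layer $r_\pi<\ell$. Taking $u=w_\pi$ in the induction hypothesis gives $\psi_\pi(e,w_\pi)=\psi_\pi(e,s)$.

In each case, $(e_\pi,w_\pi)$ belongs to ${\downarrow}t$ and still maximises $\psi_\pi$. Let $w$ be $w_0$ with all these branches added at the root. Then $w_0\sqsubseteq w\sqsubseteq t$, and $w$ is $(k,\ell)$-tapered by items 1 and 2 of Lemma A2.

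Now let $w\sqsubseteq u\sqsubseteq t$. The choice of $w_0$ gives $h^{\ell-1}(u^*\mid\gamma)=\chi^{\ell-1}$. Consider the maximum (3) for a probe $\pi$ of layer $\ell$ at the root of $D[u^*]$. The context constant, if present, contributes the same value as it does for $t^*$. By (C2) and (C1), the other neighbours contribute exactly the values $\psi_\pi(e,s)$ with $(e,s)\in{\downarrow}u$. The same description applies to $t$ in place of $u$.

We have ${\downarrow}u\subseteq{\downarrow}t$. If $\pi$ is active, then ${\downarrow}u$ contains the maximiser $(e_\pi,w_\pi)$, because $w\sqsubseteq u$. If it is not, then $\psi_\pi$ has maximum $-\infty$ on both sets. So $\pi$ has the same value for $u^*$ as for $t^*$. □

*Proof of Theorem 6.* Condition 3 implies condition 2, and condition 2 implies condition 1. Assume condition 1, so that Proposition 4 applies. By definition, $T_{\mathcal P_{\mathcal N}}(D)\subseteq T_{\mathcal N}(D)$ for each $D$. Given $\alpha\in T_{\mathcal N}(D)$, we find a captured tapered rule that derives $\alpha$ on $D$.

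*Unravelling.* For $a\in\mathsf{cn}(D)$, let $D_a$ have as constants the sequences $a_0\dots a_j$ with $a_0=a$ and $j\le L$ in which consecutive constants are adjacent. Such a sequence has the unary predicates $U(a_j)$, and its link to an extension by $b$ is $\mathsf{lk}(a_j,b)$. If $\alpha=A(a)$, let $E=D_a$. If $\alpha=R(a,b)$, let $E$ consist of disjoint copies of $D_a$ and $D_b$ (also when $a=b$) whose roots are joined by $e=\mathsf{lk}(a,b)$.

Mapping each sequence to its last constant is a homomorphism from $E$ to $D$. By (H) and induction on $\ell$, it preserves $h^\ell$ on all sequences with $j+\ell\le L$. Say that a dataset with one or two roots is *accepted* if $\mathcal N$ derives on it the fact that applies the predicate of $\alpha$ to these roots. By Lemma A2, $E$ is accepted.

Let $t_a$ be the tree obtained from $D_a$ by merging equal branches from the leaves upwards. There are root-preserving homomorphisms between $D_a$ and $D[t_a]$ in both directions.

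*Unary facts.* Let $\alpha=A(a)$. By Proposition 4, $D[t_a^*]$ is accepted. Lemma A4 gives a $(k,L)$-tapered $w\sqsubseteq t_a$ with $h^L(w^*\mid\bot)=h^L(t_a^*\mid\bot)$. The history $h^1$ of a root records whether it occurs in a fact, so $D[w^*]$ and $D[w]$ are nonempty. By Lemma A2, $D[w^*]$ is accepted. Since $w^*\sqsubseteq w$, so is $D[w]$.

*Binary facts.* Let $\alpha=R(a,b)$, and write $D[s,e,s']$ for disjoint copies of $D[s]$ and $D[s']$ whose roots are joined by $e$. By Proposition 4, $D[t_a^*,e,t_b^*]$ is accepted. By (C2), the histories $\chi_a$ and $\chi_b$ of its roots satisfy
$$\chi_a=h^L(t_a^*\mid\bar e,\chi_b),\qquad \chi_b=h^L(t_b^*\mid e,\chi_a).$$
Apply Lemma A4 with these contexts and layer $L-1$ to obtain $(k,L-1)$-tapered trees $w_a\sqsubseteq t_a$ and $w_b\sqsubseteq t_b$.

Let $\xi_a$ and $\xi_b$ be the root histories in $D[w_a^*,e,w_b^*]$. If $\ell\le L-1$ and they agree with $\chi_a$ and $\chi_b$ in all layers below $\ell$, then (C2), (C1), and Lemma A4 give
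$$\xi_a^\ell=h^\ell(w_a^*\mid\bar e,\xi_b)=h^\ell(w_a^*\mid\bar e,\chi_b)=\chi_a^\ell,$$
and symmetrically $\xi_b^\ell=\chi_b^\ell$. The root histories therefore agree up to layer $L-1$. By Lemma A2, $D[w_a^*,e,w_b^*]$ is accepted, and hence so is $D[w_a,e,w_b]$.

*The rule.* Read the accepted dataset $D[w]$ or $D[w_a,e,w_b]$ as a rule body, with the fact on the roots as the head. This rule is $(k,L)$-tapered, and it is captured by Proposition 4. Its body maps homomorphically into $E$ and then into $D$, sending the head to $\alpha$. □

### A.3 Proof of Proposition 7

*Proof.* Define $n_0=0$, $n_1=1$, and $n_\ell=(k+1)n_{\ell-1}+2kn_{\ell-2}$. Induction from $\ell=1,2$ shows that
$$(k+1)\lambda_k^{\ell-2}\le n_\ell\le\lambda_k^{\ell-1}\qquad(\ell\ge1).\tag{4}$$
Suppose that nonnegative numbers $x_\ell$ satisfy $x_\ell\le(k+1)x_{\ell-1}+2kx_{\ell-2}$ for $\ell\geq2$. Then $x_\ell\le x_1n_\ell+2kx_0n_{\ell-1}$ for $\ell\ge1$. Since $n_\ell\ge(k+1)n_{\ell-1}$, we obtain
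$$\max\{x_L,\,2x_{L-1}\}\le(x_1+2x_0)\,n_L.\tag{5}$$
Each $B_{x,y}$ has at most $2k$ atoms and can be chosen in fewer than $4^k$ ways. Thus, by Definition 5, each of the following three sequences satisfies the recurrence inequality.

*Variables.* Let $x_\ell$ be the largest number of variables of a $(k,\ell)$-tapered conjunction, counting the root. Then $x_0=1$ and $x_1\le2k+1$. By (4) and (5), a rule has at most $(2k+3)n_L\le2\lambda_k^L$ variables.

*Atoms.* Let $x_\ell$ be $2k$ plus the largest number of atoms of such a conjunction. Then $x_0\le3k$ and $x_1\le5k$, so a body has at most $11kn_L\le11\lambda_k^L$ atoms.

*Rules.* Let $x_\ell=\log(4^kZ_\ell)$, where $Z_\ell$ counts these conjunctions up to renaming. We have $Z_0\le2^k$ and $Z_1\le2^\epsilon4^{\delta-\epsilon}(2k+1)^\epsilon\le(4k+2)^k$, so $x_0\le3k$ and $x_1\le k(\log k+5)$. There are at most $k$ head predicates. Hence, the logarithm of the number of rules is at most
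$$\log k+k(\log k+11)n_L\le(\log k+11)(k+1)n_L\le(\log k+11)\lambda_k^L.\qquad\square$$

### A.4 Proof of Theorem 8

*Proof.* For each layer $\ell$, binary predicate $R$, and position $i\le k_{\ell-1}$, take a probe of rank $\ell-1$ that returns $(\mathbf v_b^{\ell-1})_i$ if $R(a,b)$ holds and $-\infty$ otherwise. Then $h^\ell(a)$ determines $\mathbf v_a^\ell$, so the proof of Proposition 4 shows that the operator is monotonic under homomorphisms. To *anchor* a constant $a$ is to add a fact $R(z,a)$, for a fixed $R$ and a fresh constant $z$. Probes see only outgoing facts, so anchoring changes no existing history.

We use only trees whose links have the form $(\{R\},\emptyset)$. This class is closed downwards under $\sqsubseteq$ and under saturation. In the proof of Lemma A4, treat layer 1 like the later layers. Step $\ell$ then adds to a witness for layer $\ell-1$ at most $pk_{\ell-1}$ branches, each holding a witness for layer $\ell-1$. The witness for layer $L$ thus has at most $\prod_{\ell<L}(1+pk_\ell)$ nodes.

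Suppose that $R(a,b)$ is derived on $D$. Unravel $D$ from $a$ and from $b$ to depth $L$, creating one child for each outgoing fact, and merge equal branches. The roots of the resulting trees $t_a$ and $t_b$ have histories $h^L(a)$ and $h^L(b)$. Let $w_a$ and $w_b$ be their witnesses for context $\bot$ and layer $L$.

Represent a pair of trees by the disjoint union of their datasets with both roots anchored. The $R$-fact on the roots is derived for $(t_a,t_b)$ by equality of histories, for $(t_a^*,t_b^*)$ by a homomorphism, for $(w_a^*,w_b^*)$ by equality of histories, and for $(w_a,w_b)$ by a homomorphism.

Read $w_a$ and $w_b$ as $C_x$ and $C_y$. The rule $R(x,y)\leftarrow C_x\wedge C_y$ derives $R(a,b)$ on $D$. Any match of this rule in a dataset $E$ extends to a homomorphism from the representation of $(w_a,w_b)$, once the images of $x$ and $y$ are anchored in $E$. The head is therefore derived on the anchored dataset, and hence on $E$. So the rule is captured. Unary facts are handled with a single tree, and there are finitely many rules of the stated size. □

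### A.5 Proof of Theorem 9

We construct a family of datasets and an MGNN. Lemma A5 shows that each non-root constant supplies a unique maximiser, and Lemma A6 deduces that an explaining rule needs a separate variable for each constant.

**Predicates.** Let $m=k-4q-4$; then $m\ge5$ because $k\geq32$. Fix nonnegative integers with $m_1+m_2+m_3=m$, where $m_3\ge1$ if $m_1\ge1$. We use the following $k$ predicates:

- unary: $\mathit{In}$, $\mathit{One}$, $\mathit{Last}$, $X_1,\dots,X_{2q}$, and $m_1$ *counted* predicates;
- binary: $\mathit{Edge}$, $Y_1,\dots,Y_{2q}$, $m_2$ *counted* predicates, and $m_3$ *silent* predicates.

As $\binom{2q}{q}\ge k$, we can choose distinct $q$-element sets $\Gamma_1,\dots,\Gamma_k\subseteq\{1,\dots,2q\}$. Define $\mathbf d_i\in[0,1]^k$ by $(\mathbf d_i)_j=|\Gamma_i\cap\Gamma_j|/q$. This entry equals $1$ exactly when $i=j$.

**Datasets.** Let $\mathcal S$ be the following rooted tree. Its root $o$ has *rank* $L$. Nodes of rank 0 are leaves, and the other nodes are called *inner*. An inner node of rank $r$ has one child for each of the following *addresses*.

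| Address | Range | Rank of the child |
|---|---|---|
| $(\ell,c_4,i)$ | $1\le\ell<r$ and $1\le i\le k$ | $\ell$ |
| $(\ell,c_1,i)$ and $(\ell,c_2,i)$ | $2\le\ell<r$ and $1\le i\le k$ | $\ell-1$ |
| $(0,c_4,i)$ | $A_i$ counted | $0$ |
| $(0,c_1,i)$ and $(0,c_2,i)$ | $R_i$ counted | $0$ |

With $n_L$ as in Appendix A.3, $\mathcal S$ has $n_L$ inner nodes and $(1+m_1+2m_2)n_L$ nodes in total.

Let $f$ assign a silent predicate $f_b$ to each leaf $b$ whose address has colour $c_4$. There are $m_3^{m_1n_L}$ such assignments (exactly one if $m_1=0$). The dataset $D_f$ has the nodes of $\mathcal S$ as constants. It contains $\mathit{In}(a)$ for each inner $a$, and $\mathit{One}(a)$ for each $a$ of rank 1. For each child $b$ of $a$ with address $(\ell,c,i)$, it also contains the following facts.

- If $b$ is inner: $\mathit{Edge}(a,b)$; $\mathit{Last}(b)$ if $\operatorname{rank}(b)=\operatorname{rank}(a)-1$; and, for each $j\in\Gamma_i$, the fact $X_j(b)$, $Y_j(a,b)$, or $Y_j(b,a)$, according as $c$ is $c_4$, $c_1$, or $c_2$.
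- If $b$ is a leaf: $A_i(b)$ and $f_b(a,b)$ if $c=c_4$; $R_i(a,b)$ if $c=c_1$; and $R_i(b,a)$ if $c=c_2$.

Let $\mathbf d(a)=\mathbf d_i$ if the $X$-facts of $a$ are those indexed by $\Gamma_i$, and $\mathbf d(a)=\mathbf 0$ if it has none. Define $\mathbf d(a,b)$ likewise from the facts $Y_j(a,b)$. Let $\mathrm{last}(a)\in\{0,1\}$ indicate whether $\mathit{Last}(a)$ holds. Finally, write $v[a,c,b]$ for $v_b$, $v_{a,b}$, or $v_{b,a}$, according as $c$ is $c_4$, $c_1$, or $c_2$. For these colours, $N_c(v_a)$ consists of the vertices $v[a,c,b]$ with $b$ adjacent to $a$.

**Network.** The MGNN $\mathcal M$ has parameters $Q>0$ and $\eta\geq0$, to be fixed below. All matrices are $k\times k$, and all biases and unspecified entries are zero. ReLU thus acts as the identity on all values that occur.

- In $\mathbf A^1$, the columns of $\mathit{In}$, $\mathit{One}$, and $\mathit{Last}$ are constantly $5$, $4$, and $1$. The column of $X_j$ has $1/q$ in each row $i$ with $j\in\Gamma_i$. The column of $Y_j$ is $\eta Q$ times that of $X_j$.
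- In $\mathbf B_{c_4}^1$, the columns of the counted unary predicates are constantly $1$. In $\mathbf B_{c_1}^1$ and $\mathbf B_{c_2}^1$, so are the columns of the counted binary predicates.
- For $1\le\ell<L$, we set $\mathbf A^{\ell+1}=\mathbf I$, $\mathbf B_{c_4}^{\ell+1}=4\mathbf J$, and $\mathbf B_{c_1}^{\ell+1}=\mathbf B_{c_2}^{\ell+1}=\eta4^\ell\mathbf J$, where every entry of $\mathbf J$ is $1/k$.

Silent predicates have zero columns in layer 1, so the vectors on $G_{D_f}$ in layers $\ell\ge1$ do not depend on $f$. Let $\operatorname{avg}$ denote the mean of the entries of a vector, and put $z^\ell(a)=\sum_{j=1}^{\ell}4^j\operatorname{avg}(\mathbf v_a^j)$. Equation (2) gives, for $\ell\ge1$,
$$\mathbf v_{a,b}^\ell=\eta\Big(Q\,\mathbf d(a,b)+\big(z^{\ell-1}(a)+z^{\ell-1}(b)\big)\mathbf 1\Big).\tag{6}$$

**Lemma A5.** *There are positive rationals $Q$ and $\eta$ such that, in each $G_{D_f}$ and for each child $b$ of a node $a$ with address $(\ell,c,i)$, vertex $v[a,c,b]$ is the unique maximiser of $(\mathbf w^\ell)_i$ over $w\in N_c(v_a)$. Moreover, this maximum is positive.*

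*Proof.* For $\ell=0$, the claim is immediate from the definition of $D_f$. For $\ell\geq1$, we first analyse $\eta=0$, where no vector depends on $Q$.

*Colour $c_4$.* Let $\beta_1=5+m_1+2m_2$ and $\beta_{\ell+1}=5\beta_\ell+20$. Each layer after the first adds a multiple of $\mathbf 1$, so there are scalars $y^\ell(a)$ with
$$\mathbf v_a^\ell=\mathbf d(a)+\big(\beta_\ell+\mathrm{last}(a)+y^\ell(a)\big)\mathbf 1.$$
Call the entries of $\mathbf v_a^\ell-\beta_\ell\mathbf 1$ the *scores* of $a$ in layer $\ell$. Let $\mu^\ell(a)$ be the mean, over all positions, of the largest score in that position of a constant adjacent to $a$. Then (2) becomes
$$y^{\ell+1}(a)=y^\ell(a)+4\big(\mu^\ell(a)-5\big).$$
We prove the following by induction on $1\le\ell\le L$:

1. $y^\ell(a)=0$ if $\operatorname{rank}(a)>\ell$;
2. $y^\ell(a)=4$ if $\operatorname{rank}(a)=\ell$;
3. $y^\ell(a)\le0$ if $\operatorname{rank}(a)<\ell$, and $y^\ell(a)\le-4$ if in addition the parent of $a$ has rank at least $\ell$.

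For $\ell=1$, items 1 and 2 follow from the first-layer matrices. A leaf $a$ has vector $\mathbf 0$ or $\mathbf 1$, so $y^1(a)\le1-\beta_1\le-4$.

Assume the claims for some $\ell<L$. Then the scores in layer $\ell$ lie in $[4,6]$ for nodes of rank $\ell$ and are at most $2$ for all other nodes. There are three cases.

- Suppose that $\operatorname{rank}(a)>\ell$. The neighbours of $a$ of rank $\ell$ are children of $a$, and they carry $\mathit{Last}$ exactly when $\operatorname{rank}(a)=\ell+1$. Among them, only the child $b$ with address $(\ell,c_4,i)$ has $\mathbf d(b)_i=1$, so it is the unique maximiser in position $i$. Hence $\mu^\ell(a)$ is $6$ if $\operatorname{rank}(a)=\ell+1$ and $5$ otherwise. This gives items 1 and 2 for $\ell+1$.
- Suppose that $\operatorname{rank}(a)\le\ell$ and the parent of $a$ has rank other than $\ell$. Then no neighbour has rank $\ell$, so $y^{\ell+1}(a)\le4+4(2-5)<-4$.
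- Suppose that the parent of $a$ has rank $\ell$. Then $y^{\ell+1}(a)\le-4+4(6-5)=0$, which is all that item 3 requires for $\ell+1$.

This completes the induction. The first case also establishes the unique maximisers for colour $c_4$.

*Colours $c_1$ and $c_2$.* Let $b$ have rank $r\geq1$, and let $b'$ have any other rank. In layer $r$, the mean score of $b$ exceeds that of $b'$ by at least $2$. In earlier layers, the scores of $b$ are at least $0$ and those of $b'$ are at most $6$. Therefore,
$$z^r(b)-z^r(b')\ge2\cdot4^r-6\sum_{j=1}^{r-1}4^j>0.\tag{7}$$
Now let $b$ be the child of $a$ with address $(\ell,c_1,i)$, where $\ell\geq2$, and let $b'\ne b$ be adjacent to $a$. We claim that, for large $Q$,
$$Q\,\mathbf d(a,b')_i+z^{\ell-1}(b')<Q+z^{\ell-1}(b).\tag{8}$$
This is clear if $\mathbf d(a,b')_i<1$. Otherwise, $b'$ is the parent of $a$ or a child with address $(\ell',c_1,i)$ for some $\ell'\ne\ell$. In both cases $\operatorname{rank}(b')\ne\ell-1=\operatorname{rank}(b)$, and (7) applies. The same argument, with $\mathbf d(b',a)$ in place of $\mathbf d(a,b')$, covers colour $c_2$.

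*Choice of parameters.* Fix a rational $Q$ for which all instances of (8), for both colours, hold. All $\mathbf v_a^\ell$ and $z^\ell(a)$ are continuous in $\eta$. Hence these finitely many strict inequalities, and those for colour $c_4$, persist for a small rational $\eta>0$. By (6), inequalities (8) then give the unique maximisers for $c_1$ and $c_2$. These maxima are at least $\eta Q$, and those for $c_4$ are at least $5$. □

Fix these $Q$ and $\eta$. Let $\tau$ be the value of $(\mathbf v_o^L)_1$ on $G_{D_f}$, and let $\mathsf{cls}$ return $1$ exactly on entries that are at least $\tau$. Then $A_1(o)\in T_{\mathcal M}(D_f)$ for every $f$.

**Lemma A6.** *Let $A_1(o')\in T_{\mathcal M}(E)$. There is a partial map $\theta$ from the nodes of $\mathcal S$ to $\mathsf{cn}(E)$, depending only on $E$ and $o'$, that preserves adjacency and has the following property. For each $f$ and each homomorphism $g$ from $E$ to $D_f$ with $g(o')=o$, the map $\theta$ is total and $g\circ\theta$ is the identity.*

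*Proof.* Set $\theta(o)=o'$. Suppose that $\theta(a)$ is defined and has an adjacent constant, and let $b$ be the child of $a$ with address $(\ell,c,i)$. Choose $\theta(b)$ adjacent to $\theta(a)$ so that $v[\theta(a),c,\theta(b)]$ maximises $(\mathbf w^\ell)_i$ over $w\in N_c(v_{\theta(a)})$ in $G_E$.

Take $f$ and $g$ as in the statement. Then $g$ induces a map from $G_E$ to $G_{D_f}$ that preserves coloured edges. All weights are nonnegative, so, by induction on layers, the vector and the neighbourhood maxima of each vertex $v$ are bounded by those of $g(v)$.

Call $v$ *tight in layer $\ell$* if its vector in that layer equals that of $g(v)$ in at least one position. Equality in a row of (2) forces equality in each term with a positive coefficient. This has three consequences.

- If $v_{a'}$ is tight in layer $\ell+1\ge2$, then it is tight in layer $\ell$. Moreover, its maxima of layer-$\ell$ vectors for colours $c_1$, $c_2$, and $c_4$ equal those of $v_{g(a')}$ in every position.
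- If $v_{a'}$ is tight in layer 1, then its maxima of layer-0 vectors equal those of $v_{g(a')}$ for each colour $c$ and position $i$ such that $(0,c,i)$ is an address.
- If $v_{a',b'}$ is tight in layer $\ell\ge2$, then $v_{a'}$ and $v_{b'}$ are tight in layer $\ell-1$.

We show from the root downwards that $g(\theta(a))=a$ and that, for inner $a$, vertex $v_{\theta(a)}$ is tight in layer $\operatorname{rank}(a)$. For the root, tightness holds because $(\mathbf v_{o'}^L)_1\ge\tau$.

Assume the claim for an inner node $a$, and let $b$ be its child with address $(\ell,c,i)$. Since $\ell+1\le\operatorname{rank}(a)$, vertex $v_{\theta(a)}$ is tight in layer $\ell+1$. So the maximum for this address is the same at $v_{\theta(a)}$ as at $v_a$. It is positive, and thus $\theta(b)$ is defined.

The vertex $w=v[\theta(a),c,\theta(b)]$ attains this maximum, and $g(w)\in N_c(v_a)$ has a value at least as large. By Lemma A5, $g(w)=v[a,c,b]$. Hence $g(\theta(b))=b$, and $w$ is tight in layer $\ell$.

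Finally, suppose that $b$ is inner. If $c=c_4$, then $w=v_{\theta(b)}$ and $\operatorname{rank}(b)=\ell$. Otherwise $\ell\ge2$, so $v_{\theta(b)}$ is tight in layer $\ell-1=\operatorname{rank}(b)$. □

*Proof of Theorem 9.* Let $\mathcal P$ be equivalent to $\mathcal M$, and name the nodes of $\mathcal S$ by constants that do not occur in $\mathcal P$. For each $f$, some rule $r_f\in\mathcal P$ derives $A_1(o)$ on $D_f$, and this rule must be constant-free. We have $H_{r_f}\in T_{\mathcal P}(D_{r_f})=T_{\mathcal M}(D_{r_f})$, and the match of $r_f$ is a homomorphism from $D_{r_f}$ to $D_f$. Lemma A6 thus gives an injective map $\theta$, so $r_f$ has at least $(1+m_1+2m_2)n_L$ variables.

Suppose that $r_f=r_{f'}$. The same $\theta$ then serves both matches. Let $b$ be a leaf of colour $c_4$ with parent $a$. Some binary fact of $D_{r_f}$ connects $\theta(a)$ and $\theta(b)$, and the two matches must send it to $f_b(a,b)$ and $f'_b(a,b)$. So $f_b=f'_b$ for all such $b$, that is, $f=f'$. Consequently, $|\mathcal P|\ge m_3^{m_1n_L}$.

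By (4), $n_L\ge(k+1)\lambda_k^L/(k+3)^2\ge\lambda_k^L/(k+6)$. For $\mathcal M_1$, take $(m_1,m_2,m_3)=(0,m,0)$. The number of variables is then at least
$$\frac{2m+1}{k+6}\,\lambda_k^L=\Big(2-\frac{8q+19}{k+6}\Big)\lambda_k^L.$$

For $\mathcal M_2$, take $m_2=0$, $m_3=\lceil m/q\rceil$, and $m_1=m-m_3$. Then $m_1/(k+6)=1-O(1/\log k)$ and $\log m_3=\log k-\log\log k+O(1)$. Therefore,
$$\log|\mathcal P|\ge m_1n_L\log m_3\ge\big(\log k-\log\log k-O(1)\big)\lambda_k^L.\qquad\square$$
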